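# How Often Must a Lifelong Agent Replan? A Tight Trade-off for Adaptively Chosen Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider lifelong reinforcement learning (RL) with $K$ tasks of horizon $H$. The tasks share $d$-dimensional linear dynamics, and their known rewards combine $m$ objectives. Amani, Yang and Cheng showed that $O(dH\log K)$ planning calls suffice under a completeness assumption, and asked for an information-theoretic lower bound on planning. We prove one for the model without that assumption, and we match it. If the objectives are functions of the state and tasks are chosen adaptively, the minimax regret with $N\gtrsim dH\log K$ planning calls is

$$\tilde\Theta\Big(dH\sqrt{mK/\min\{N,\sqrt m\}}\Big)\qquad\text{for } m\ge d^2H^4,\ K\ge d^2m.$$

The lower bound allows unlimited computation and memory, and lets the agent inspect all its data before deciding whether to replan. Even for $d=H=2$ and any $\alpha\in(0,1)$, there are problems on which sublinear regret is attainable, yet every agent with $K^{1-\alpha}$ planning calls has linear regret. If objectives may also depend on the action, the rate for large $m$ becomes $\tilde\Theta(H\sqrt{dmK})$, and extra planning no longer helps.

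## 1 Introduction

A lifelong agent serves a stream of requests in one environment, and each request may react to what the agent has done before. From time to time the agent pauses to rebuild its policy from experience. Since users wait during these pauses, we would like to know how many are needed.

Amani et al. (2022) formalized this question in linear Markov decision processes (MDPs) whose rewards are announced at the start of each episode. Their algorithm UCBlvd has $\sqrt K$ regret with $O(dH\log K)$ planning calls. It relies on a completeness assumption that ties the rewards to the features of the dynamics. They left an information-theoretic lower bound on planning as an open problem.

Single-task RL suggests that a logarithmic number of calls should always be statistically sufficient. A confidence set shrinks appreciably only when the determinant of a Gram matrix doubles, which happens $O(dH\log K)$ times. The lower bounds we know of for agents that choose their own update times are likewise at most logarithmic in $K$ (Gao et al., 2021; Ruan et al., 2021; Qiao et al., 2022).

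We show that this reasoning fails for adaptively chosen tasks, and we determine what each additional call is worth. The table gives the minimax regret up to logarithmic factors, for constant $H$, $K\ge d^2m$ and $N\gtrsim d\log K$ calls.

| Tasks | Objectives | Minimax regret |
|---|---|---|
| fixed in advance | any | $d\sqrt K$ |
| adaptive | state-action | $\sqrt{d(d+m)K}$ |
| adaptive | state, $m\le d^2$ | $\sqrt{d(d+m)K}$ |
| adaptive | state, $m\ge d^2$ | $d\sqrt{mK/\min\{N,\sqrt m\}}$ |

The last row is our main result. To hurt the agent, a task must be correlated with the agent's estimation error, so announcing it discloses part of that error. An agent that replans can remove this part, after which the adversary must disclose another. The total squared error is limited, and $N$ calls force the adversary to split it into $N$ pieces. Beyond $N=\sqrt m$, a piece is too small to be detected before the task changes.

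## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_W^2=x^\top Wx$. For a matrix $A$, $\|A\|_W^2=\operatorname{tr}(AWA^\top)$. Unmarked norms are Euclidean. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Theta$ hide powers of $\iota=\log(2dmHK)$. Throughout, $d,H\ge2$, $m\ge3$, $N\ge1$, and

$$\bar N=\min\{N,\sqrt m\},\qquad N_{\det}=dH\log_2(1+K).$$

### 2.1 Problem Formulation

**Contextual MDP.** The sets $\mathcal S,\mathcal A,\mathcal W$ of states, actions and tasks are finite, and our upper bounds do not depend on their sizes. The rewards $r_h(s,a,w)\in[0,1]$, $h\in[H]$, are known. The transitions $\mathbb P_h(\cdot|s,a)$ are unknown and do not depend on the task. We write $V_h^\pi(s,w)$ and $V_h^*(s,w)$ for the usual value functions.

**Interaction protocol.** A *multi-task policy* maps each pair $(s_1,w)$ to a distribution over Markov policies. The agent starts with a multi-task policy $\Pi^0$. In episode $k$:

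1. An adversary announces $(s_1^k,w^k)$, chosen as a possibly randomized function of the earlier trajectories.
2. Using everything it has seen, the agent selects a multi-task policy $\Pi^k$. This is a *planning call* if $\Pi^k\ne\Pi^{k-1}$.
3. A policy $\pi^k\sim\Pi^k(s_1^k,w^k)$ is drawn and executed.

The regret is $R_K=\sum_k [V_1^*(s_1^k,w^k)-V_1^{\pi^k}(s_1^k,w^k)]$. Storing or evaluating $\Pi^k$ is free, and so is monitoring the data. Our lower bounds therefore apply however the planner is implemented.

### 2.2 Assumptions

**Assumption 1 (Linear dynamics).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\mathbb P_h(s'|s,a)=\langle\phi(s,a),\mu_h(s')\rangle$.

**Assumption 2 ($m$ objectives).** For each $h$, the functions $\{r_h(\cdot,\cdot,w)\}_{w\in\mathcal W}$ span a space of dimension at most $m$.

The rewards need not be linear in $\phi$. We speak of *state objectives* if they do not depend on the action, and of *state-action objectives* in general.

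Let $\mathcal R^{\rm s}(N)$ and $\mathcal R^{\rm sa}(N)$ be the corresponding minimax values of $\mathbb E R_K$ over agents that make at most $N$ planning calls. The agent knows $\phi$, $r$ and $K$. Its guarantee must hold for every pair of an MDP and an adversary, so the adversary's rule may be tailored to the MDP.

For upper bounds we pass to the span of the features and change coordinates by Lemma 6. Then $\|\phi\|\le1$, and $\mathbb E_\nu\phi\phi^\top=I/d$ for some distribution $\nu$ on $\mathcal S\times\mathcal A$. Define

$$\mathcal B=\{\theta:\max_{s,a}|\langle\theta,\phi(s,a)\rangle|\le1\},\qquad \|x\|_*=\max_{\theta\in\mathcal B}\langle\theta,x\rangle .$$

Every $\theta\in\mathcal B$ satisfies $\|\theta\|^2=d\,\mathbb E_\nu\langle\theta,\phi\rangle^2\le d$.

## 3 A Warm-up: When Rare Planning Is Optimal

We first analyze an optimistic algorithm with the usual doubling schedule. It is a routine combination of global optimism (Zanette et al., 2020) and rare switching (Abbasi-Yadkori et al., 2011). We then show that its dependence on $m$ is optimal for state-action objectives.

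### 3.1 Algorithmic Notations

A *model* is a family $\mu'=(\mu_h')$ that defines valid transitions in Assumption 1. Write $\mu_h'V=\sum_s\mu'_h(s)V(s)$. If $|V|\le B$, then $\mu_h'V\in B\mathcal B$.

Let $\phi_h^{\pi,\mu'}$ be the expected feature at step $h$ under policy $\pi$ and model $\mu'$, from the current initial state. Put $\phi_h^\pi=\phi_h^{\pi,\mu}$ and $\phi_h^k=\phi(s_h^k,a_h^k)$, and define

$$\Lambda_h^k=I+\sum_{t<k}\phi_h^t\phi_h^{t\top},\qquad\hat\theta_h^k(V)=(\Lambda_h^k)^{-1}\sum_{t<k}\phi_h^tV(s_{h+1}^t).$$

For function classes $\mathcal V=(\mathcal V_h)$, the confidence set $\mathcal C^k(\mathcal V,\beta)$ consists of the models satisfying

$$\|\mu_h'V-\hat\theta_h^k(V)\|_{\Lambda_h^k}\le\beta\qquad\text{for all }h<H,\ V\in\mathcal V_{h+1}.\tag{1}$$

If no model satisfies (1), we use the set of all models instead.

Episodes are grouped into batches, and $\tilde k$ denotes the first episode of the batch containing $k$. The *doubling rule* ends a batch after episode $k$ if $\det\Lambda_h^{k+1}>2\det\Lambda_h^{\tilde k}$ for some $h$. Since $\prod_h\det\Lambda_h^{k}\le(1+K)^{dH}$, the rule fires at most $N_{\det}$ times.

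### 3.2 Details of Lifelong-OPT and Theoretical Analysis

For a task $w$, let

$$\mathcal V_h(w)=\Big\{s\mapsto\max_a\,[r_h(s,a,w)+\langle\theta,\phi(s,a)\rangle]\ :\ \theta\in H\mathcal B\Big\}.$$

Lifelong-OPT uses the doubling rule. Given $(s_1,w)$, it picks the model in $\mathcal C^{\tilde k}(\mathcal V(w),\beta)$ with the largest optimal value and plays an optimal policy of that model. This defines one multi-task policy per batch.

**Theorem 1.** *Lifelong-OPT makes at most $N_{\det}$ planning calls.*

*(a) If the tasks are fixed in advance and $\beta=CH\sqrt{d\iota}$, then $\mathbb ER_K=\tilde O(dH^2\sqrt K)$.*

*(b) If $\beta=C(H\sqrt d+\sqrt m)\sqrt\iota$, then $\mathbb ER_K=\tilde O(dH^2\sqrt K+H\sqrt{dmK})$ against every adversary.*

**Theorem 2.** *For all $N$ and $K$, even with two actions,*

$$\mathcal R^{\rm sa}(N)\ge cH\min\{K,\sqrt{dmK}\}.$$

*Moreover, if $K\ge d^2$, a single fixed task with a state objective and $2^{d-1}$ actions forces regret $cdH\sqrt K$.*

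The second statement is the standard linear bandit bound. The proofs are in Appendix A.

**Remark 1.** Amani et al. (2022) write $r_h=\langle\eta_h,\psi(s,a,w)\rangle$ with $\psi\in\mathbb R^{d'}$. Every known reward has this form with $d'=H$: take $\psi=(r_1,\dots,r_H)/\sqrt H$. Theorem 2 with $m\ge K$ thus gives linear regret with $d=d'=H=2$. So the $\sqrt K$ bound for their warm-up algorithm (their Theorem 1) does not extend to adaptive tasks. Its union bound over $w^1,\dots,w^K$ requires those tasks to be fixed in advance.

Their theorem on UCBlvd is not contradicted. Its product assumption on $\psi$ puts every reward in the span of $\phi$, so $m\le d$ in our notation.

## 4 The Trade-off Between Regret and Planning

From now on the objectives are state objectives.

### 4.1 Lower Bounds on Planning

**Theorem 3.** *(a) For all $N$ and $K$, even with $d=2$ and two actions,*

$$\mathcal R^{\rm s}(N)\ge cH\min\Big\{K,\sqrt{mK/\bar N}\Big\}.$$

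*(b) If $K\ge d^2m$, then*

$$\mathcal R^{\rm s}(N)\ge c\,dH\sqrt{\frac{mK}{\max\{\bar N,\ d\log m\}}}.$$

*Both bounds hold with a fixed initial state.*

The next algorithm, Task-Corrected Least Squares (TCLS), shows that these bounds are tight.

### 4.2 Details of TCLS

For $h<H$, choose a basis of the rewards at step $h+1$ and write $r_{h+1}(s,w)=\langle\rho_h(w),y_h(s)\rangle$. By Lemma 6, we may assume that $\|y_h(s)\|^2\le m$ and that $\mathbb E\,y_hy_h^\top=I$ under some distribution on states. It follows that $\|\rho_h(w)\|\le1$.

Let $M_h=\sum_sy_h(s)\mu_h(s)^\top$. Up to the first reward, which the agent cannot influence, the value of $\pi$ is

$$J(\pi)=\sum_{h<H}\rho_h(w)^\top M_h\phi_h^\pi .$$

We have $\|M_h\|_I^2=d\,\mathbb E_\nu\|M_h\phi\|^2\le dm$. Also, $M_h$ lies in the closed convex set

$$\mathcal M_h=\{M:\ \rho_h(w)^\top M\phi(s,a)\in[0,1]\text{ for all }w,s,a\}.$$

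**Policy class.** Let $\Theta$ be a minimal $1/K$-net of the ball of radius $H\sqrt d$. Let $\pi_\theta(s)=\arg\max_a\langle\theta,\phi(s,a)\rangle$, with fixed tie-breaking. The finite class $\mathcal P$ contains the policies that use some $\pi_{\theta_h}$, $\theta_h\in\Theta$, at each step $h$. At every step we use the function class

$$\mathcal V=\{s\mapsto\langle\theta',\phi(s,\pi_\theta(s))\rangle:\theta\in\Theta,\ \theta'\in\mathcal B\}.$$

**Parameters.** Set $N_0=\min\{N/2,\sqrt m,K\}$ and

$$\tau=\lceil K/N_0\rceil,\qquad\eta=\frac K{12\tau},\qquad\gamma=\sqrt{\frac{m/N_0+dH^2}K},\qquad\beta=C\sqrt{d\iota}.$$

A batch ends when the doubling rule fires or when it has $\tau$ episodes. During a batch we freeze $\Lambda_h=\Lambda_h^{\tilde k}$, the set $\mathcal C=\mathcal C^{\tilde k}(\mathcal V,\beta)$, and estimates $\hat M_h\in\mathcal M_h$. Initially $\hat M_h=0$.

**Acting.** Given $(s_1,w)$ and $\pi\in\mathcal P$, consider the compact set $\{\phi_h^{\pi,\mu'}:\mu'\in\mathcal C\}$. Let $x_h(\pi)$ be an element of smallest $\|\cdot\|_{\Lambda_h^{-1}}$ norm, and let $\omega_h(\pi)$ be the set's diameter in $\|\cdot\|_*$. For a distribution $p$ on $\mathcal P$, put $\Sigma_h(p)=I/K+\mathbb E_{\pi\sim p}\,x_h(\pi)x_h(\pi)^\top$. TCLS draws $\pi^k$ from a maximizer $p^k$ of

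$$\sum_{h<H}\Big(\mathbb E_{\pi\sim p}\big[\rho_h(w)^\top\hat M_hx_h(\pi)+\omega_h(\pi)+\gamma K\|x_h(\pi)\|^2_{\Lambda_h^{-1}}\big]+\gamma\log\det\Sigma_h(p)\Big).\tag{2}$$

**Planning.** Fix $h$ and drop it from the notation. For episode $k$, let $\rho_k=\rho_h(w^k)$, $\phi_k=\phi_h^k$, $y_k=y_h(s_{h+1}^k)$, $\Sigma_k=\Sigma_h(p^k)$, and

$$\Gamma_k=(\Sigma_k^{-1}+K\Lambda^{-1})^{-1},\qquad z_k=\Gamma_k\Sigma_k^{-1}x(\pi^k),\qquad\delta_k=\langle\rho_k,y_k-\hat M\phi_k\rangle .$$

At the end of a batch, with sums over that batch, set $\Lambda_+=\Lambda+\sum_k\phi_k\phi_k^\top$ and

$$\tilde M=\hat M+\Big[\sum_k(y_k-\hat M\phi_k)\phi_k^\top+\eta\sum_k\delta_k\rho_kz_k^\top\Big]\Lambda_+^{-1}.\tag{3}$$

The new estimate is the projection of $\tilde M$ onto $\mathcal M$ in $\|\cdot\|_{\Lambda_+}$.

The first sum in (3) is recursive least squares. The second corrects the estimate along the tasks just announced, with a gain proportional to $N_0$.

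### 4.3 Theoretical Analysis of TCLS

**Theorem 4.** *Let $N\ge2N_{\det}$. TCLS makes at most $N$ planning calls, and against every adversary*

$$\mathbb ER_K=\tilde O\Big(dH\sqrt{mK/\bar N}+\sqrt{d^3H^4K}\Big).$$

**Corollary 1.** *Let $N\ge2N_{\det}$.*

*(a) If $m\ge d^2H^4$ and $K\ge d^2m$, then $\mathcal R^{\rm s}(N)=\tilde\Theta\big(dH\sqrt{mK/\bar N}\big)$.*

*(b) For constant $d$ and $H$, and all $m$ and $K$, $\mathcal R^{\rm s}(N)=\tilde\Theta\big(\min\{K,\sqrt{mK/\bar N}\}\big)$.*

*Proof.* In (a), $\bar N\ge d$ and $m/\bar N\ge\sqrt m\ge dH^2$. So the first term of Theorem 4 dominates, and it matches Theorem 3(b). Part (b) follows from Theorems 3(a) and 4 and the bound $R_K\le HK$. ∎

For constant $H$, the argument for (a) needs only $m\ge d^2$, which gives the last row of the table. The other rows follow from Theorems 1, 2 and 3(b).

**Remark 2 (Almost linear planning can be necessary).** Let $d=H=2$, $\alpha\in(0,1)$ and $m=\lceil K^{2-\alpha}\rceil$. TCLS has regret $\tilde O(K^{1-\alpha/4})$ with $O(K^{1-\alpha/2})$ calls. By Theorem 3(a), every agent with at most $K^{1-\alpha}$ calls has worst-case regret $\Omega(K)$. If the tasks were fixed in advance, $O(\log K)$ calls would give regret $\tilde O(\sqrt K)$.

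### 4.4 Proof Sketch of Theorems 3 and 4

Complete proofs are in Appendix B.

For Theorem 3, the adversary works in $P$ phases. In each it draws a hidden sign vector $u$ and announces a task for which $u$ is a good action. Given the agent's data, the task is *exactly independent* of $u$. A policy fixed before the phase therefore cannot use $u$. If $P\gg N$, most phases contain no planning call. If $P\ge\sqrt m$, a phase is too short to learn $u$ at all.

For Theorem 4, call episode $k$ *good* if $\mu$ satisfies (1) at $\tilde k$. The first lemma controls the uncertainty in expected features, at a cost independent of $m$.

**Lemma 1.** *With probability at least $1-1/K$, all episodes are good. For each $h$,*

$$\mathbb E\sum_{k\ \rm good}\omega_h(\pi^k)^2=\tilde O(d^2H^2).$$

Let $e_{h,k}=(M_h-\hat M_h)^\top\rho_h(w^k)$ be the error on the current task. Put $\ell_{h,k}=\|e_{h,k}\|^2_{\Gamma_{h,k}}$, where $\Gamma_{h,k}$ is the matrix $\Gamma_k$ of step $h$. The second lemma reduces regret to these errors.

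**Lemma 2.** *In a good episode, the regret averaged over $\pi\sim p^k$ is at most*

$$\frac{2H}K+\sum_{h<H}\Big(2\,\mathbb E_{p^k}\omega_h(\pi)+2\gamma d+2\gamma K\,\mathbb E_{p^k}\|\phi_h^\pi\|_{\Lambda_h^{-1}}^2+\frac{\ell_{h,k}}{2\gamma}\Big).$$

The third shows that the correction in (3) divides the squared error $dm$ by the number of scheduled calls.

**Lemma 3.** *For each $h$, $\ \mathbb E\sum_k\ell_{h,k}=\tilde O(dm/N_0+d^2H^2)$.*

## 5 Related Work

**Lifelong and multi-objective RL.** Our protocol and question come from Amani et al. (2022). The closest earlier bounds are those of Wu et al. (2021), who give upper and lower bounds of order $\sqrt{\min\{m,|\mathcal S|\}H^2|\mathcal S||\mathcal A|K}$ for tabular MDPs with adversarial preferences and unrestricted planning. There $d=|\mathcal S||\mathcal A|$, so the dependence on $m$ saturates before the regime $m>d^2$ begins. Chen and Zhang (2026) and Wang (2026) study tabular sample complexity with many rewards, without a planning budget.

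**Low switching cost.** Gao et al. (2021) obtain $O(dH\log K)$ switches in linear MDPs and an $\Omega(dH/\log d)$ lower bound for deterministic policies. About $d\log K$ switches are needed in linear bandits with adversarial contexts (Ruan et al., 2021), and about $H|\mathcal S||\mathcal A|\log\log K$ in tabular RL (Qiao et al., 2022). Polynomial lower bounds are known when the update times are fixed beforehand (Han et al., 2020). Our agents choose these times after seeing all data and the current task.

**Adaptive data analysis and regression oracles.** Queries that depend on a sample are the subject of adaptive data analysis (Dwork et al., 2015), which Elder (2016) studies from the posterior viewpoint used in our lower bounds. Correcting an estimate along the queries, and charging the corrections to a potential, is the idea behind private multiplicative weights (Hardt and Rothblum, 2010). The log-determinant term in (2) comes from Foster et al. (2020), who build on Foster and Rakhlin (2020).

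## 6 Discussion

With adaptive tasks, planning calls are a statistical resource. For many state objectives, regret falls as $N^{-1/2}$ until $N=\sqrt m$, and no amount of computation or memory replaces the missing calls.

The results have three limitations.

1. Our algorithms establish tightness but are not computationally efficient.
2. A gap of at most a factor $H$ remains when $m<d^2H^4$. The sharp dependence on $d$ in Theorem 3(b) uses $K\ge d^2m$ and exponentially many actions.
3. We prove no lower bound under the completeness assumption of UCBlvd, where $O(dH\log K)$ calls are known to give $\sqrt K$ regret.

## A Proofs of Section 3

### A.1 Proof of Theorem 1

By the *entropy* of a class we mean the logarithm of its $1/K$-covering number in the supremum norm.

For fixed $w$, the class $\mathcal V_h(w)$ is bounded by $H+1$ and has entropy $O(d\iota)$. In case (a), Lemma 7 and a union bound over the steps and the $K$ fixed tasks show that $\mu\in\mathcal C^{\tilde k}(\mathcal V(w^k),\beta)$ for all $k$, with probability at least $1-1/K$.

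In case (b), write $V\in\bigcup_w\mathcal V_h(w)$ as $V^0+(V-V^0)$, where $V^0(s)=\max_a\langle\theta,\phi(s,a)\rangle$. The functions $V^0$ are bounded by $H$ and have entropy $O(d\iota)$. The functions $V-V^0$ take values in $[0,1]$. Their entropy is $O((d+m)\iota)$, because the rewards lie in the unit ball of a normed space of dimension at most $m$. The map $V\mapsto\hat\theta_h^k(V)-\mu_hV$ is linear, so applying Lemma 7 to both classes gives the same conclusion.

Suppose $\mu$ is in the confidence set of episode $k$. Let $\mu'$ be the chosen model and $V_h'\in\mathcal V_h(w^k)$ its optimal value functions. Optimism and telescoping give

$$V_1^*-V_1^{\pi^k}\le V_1'-V_1^{\pi^k}=\sum_{h<H}\langle\phi_h^{\pi^k},(\mu_h'-\mu_h)V_{h+1}'\rangle\le2\beta\sum_{h<H}\|\phi_h^{\pi^k}\|_{(\Lambda_h^{\tilde k})^{-1}}.$$

By Cauchy–Schwarz and Lemma 8, $\mathbb ER_K\le H+4\beta H\sqrt{dK\log(1+K)}$. ∎

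### A.2 Gadgets

All our hard instances are built from two-step *gadgets*. In a start state the agent takes an action. It then moves to a random outcome whose law depends on the action and on a hidden parameter $\theta$, and is rewarded there.

We chain $\lfloor H/2\rfloor$ independent copies. Odd steps have no reward and apply the gadget's transition from every state. Even steps return to the start state. This return is a linear transition, because constants will lie in the span of the features. A task lists one task per copy, and regret adds over copies.

It therefore suffices to bound the regret of one copy, with $\theta$ drawn from a prior. Let the *seed* consist of the agent's coins and the parameters and coins of all other copies. It is independent of this copy's parameter and coins. Given the seed, the agent's behavior in this copy is a function of the tasks and outcomes it has seen in this copy.

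The adversary uses $P\le K$ phases of $\tau=\lfloor K/P\rfloor$ episodes, so $P\tau\ge K/2$. The task is constant during a phase. We ignore any remaining episodes, whose regret is nonnegative.

The *mean action* of an episode is the expected action at the start state under $\Pi^k$. The *frozen action* of a phase is the mean action that the multi-task policy held just before the phase assigns to the new task. In a phase without a planning call, every mean action equals the frozen action.

### A.3 The Two-Action Gadget

Fix $n\ge1$ and $P\le K$, and let $\epsilon=\frac18\min\{1,\sqrt{n/K}\}$. Draw $\theta$ uniformly from $\{\pm\epsilon\}^{P\times n}$.

An action $a\in\{\pm1\}$ leads to an outcome $(j,\sigma)\in[n]\times\{\pm1\}^P$. The index $j$ is uniform. Given $j$, the signs $\sigma_p$ are independent with means $a\theta_{p,j}$. The feature is the indicator vector of $a$, so the dimension is 2.

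A task is a pair $(p,v)\in[P]\times\{-1,0,1\}^n$. There are two versions of the reward at the outcome.

- **State version.** The reward is $\frac34+\frac14v_j\sigma_p$. This uses at most $nP+1$ objectives.
- **State-action version.** The reward for the second action $a'\in\{\pm1\}$ is $\frac12+\frac14a'(v_j+\sigma_p)$. This uses at most $n+P+1$ objectives.

Since $|v_j+\sigma_p|=1+v_j\sigma_p$, the best second action earns exactly the reward of the state version. In both versions, mean action $a$ thus has regret at least $\frac14(|g|-ag)$, where $g=\frac1n\sum_jv_j\theta_{p,j}$.

**Lemma 4.** *If $P\ge n$ or $P\ge8N$, some adversary forces expected regret at least $\min\{K,\sqrt{nK}\}/320$.*

*Proof.* At the start of phase $p$, let $q$ be the posterior of the row $\theta_p$ given the earlier pairs $(j,a\sigma_p)$. The adversary draws $\theta_p'\sim q$ and a uniform sign $u$, using fresh coins. It announces $(p,v)$ with $v=u(\theta_p-\theta_p')/(2\epsilon)$.

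Let $\mathcal G$ consist of the seed, all earlier observations, and the other rows of $\theta$. Given $\mathcal G$, the vectors $\theta_p$ and $\theta_p'$ are independent with law $q$. Rename them by $\theta^{u}=\theta_p$ and $\theta^{-u}=\theta_p'$. By exchangeability, $u$ is uniform given $\mathcal G'=(\mathcal G,\theta^+,\theta^-)$.

The vector $v=(\theta^+-\theta^-)/(2\epsilon)$ is determined by $\mathcal G'$. Also $g=u\epsilon F$, where $F$ is the fraction of nonzero coordinates of $v$. The regret of an episode is therefore at least $\frac\epsilon4F(1-ua)$.

By the chain rule and Lemma 9(a), $I(\theta_p;\mathcal G)\le\frac43\epsilon^2K\le n/48$. Lemma 9(b) then gives $\mathbb E\|\mathbb E_q\theta_p\|^2\le\epsilon^2n/24$. Hence

$$\mathbb EF=\frac12\Big(1-\frac{\mathbb E\|\mathbb E_q\theta_p\|^2}{n\epsilon^2}\Big)\ge0.45 .$$

Suppose $P\ge n$. Given $\mathcal G'$, the laws of the phase's outcomes under $u=\pm1$ have divergence at most $\frac43(2\epsilon)^2\tau\le\frac1{12}$. Pinsker's inequality gives $\mathbb E[ua\mid\mathcal G']\le\frac14$ for each mean action $a$ of the phase. So $\mathbb E[F(1-ua)]\ge0.2$.

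Suppose $P\ge8N$. The frozen action $\tilde a$ is determined by $\mathcal G'$, so $\mathbb E[F(1-u\tilde a)]\ge0.45$. The variable $F(1-u\tilde a)$ never exceeds 2, and at most $N$ phases contain a call. Its sum over the phases without a call thus has expectation at least $0.45P-2N\ge0.2P$.

In both cases the expected regret is at least $\frac\epsilon4\cdot0.2P\tau\ge\epsilon K/40$. ∎

### A.4 Proof of Theorem 2

Take $d_0=\min\{\lfloor d/2\rfloor,K\}$ disjoint, independent chains of the state-action gadget. The feature is the indicator vector of the pair (chain, action), and the same objectives serve all chains.

Through the initial state, the adversary gives each chain $K_0=\lfloor K/d_0\rfloor$ consecutive episodes. When analyzing one chain, we include the others in the seed. Apply Lemma 4 with $K_0$ episodes and $n=P=\min\{\lfloor(m-1)/2\rfloor,K_0\}$. The total regret is at least

$$\lfloor H/2\rfloor\, d_0\sqrt{nK_0}/320\ge cH\min\{K,\sqrt{dmK}\}.$$

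For the second statement, let $a\in\{\pm1\}^{d-1}$ and $\phi=(1,a)/\sqrt d$. Draw $\theta$ uniformly from $\{\pm\epsilon\}^{d-1}$ with $\epsilon=1/(4\sqrt K)$. The outcome is a sign $\sigma$ with mean $\langle a,\theta\rangle$, and the reward is $(1+\sigma)/2$. Mean action $a$ has regret $\frac\epsilon2\sum_i(1-a_i\operatorname{sign}\theta_i)$.

Flipping $\theta_i$ changes the law of the whole interaction by a divergence of at most $\frac43(2\epsilon)^2K=\frac13$. By Pinsker's inequality, $\mathbb E[a_i\operatorname{sign}\theta_i]\le\frac12$. Each copy of this gadget therefore has regret at least $(d-1)\sqrt K/16$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 3(a)

Use the state version of the two-action gadget with $P=\min\{8N,\lfloor\sqrt{m-1}\rfloor,K\}$. If $P=8N$, take $n=\lfloor(m-1)/P\rfloor$. Otherwise take $n=P$.

In both cases $nP+1\le m$, Lemma 4 applies, and $n\ge c\min\{K,m/\bar N\}$. Summing over the $\lfloor H/2\rfloor$ copies proves the claim. ∎

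### B.2 The Hypercube Gadget

To gain the factor $d$, one task must hide $d-1$ signs at once. Let $D=d-1$, $n=m-1$ and $c_0=1/400$. Assume

$$d\log m\le P\le10^{-7}m,\qquad K\ge d^2m.\tag{4}$$

In particular $m\ge10^7$. Set

$$\epsilon^2=\frac{c_0n}K,\qquad\kappa^2\epsilon^2=\frac{c_0}P,\qquad\Delta=\kappa\epsilon^2D=c_0D\sqrt{\frac n{KP}}.$$

**The instance.** The rows $\theta_1,\dots,\theta_n\in\mathbb R^D$ are independent with law $q^0$, the distribution $\mathcal N(0,\epsilon^2I)$ conditioned on $[-\epsilon,\epsilon]^D$. Each coordinate has variance at least $\epsilon^2/4$.

Actions are $a\in\{\pm1\}^D$, with $\phi=(1,a)/\sqrt d$. The outcome $(j,\sigma)\in[n]\times\{\pm1\}$ has probability $(1+\sigma\langle a,\theta_j\rangle)/(2n)$. This is valid because $|\langle a,\theta_j\rangle|\le D\epsilon\le1/20$.

A task $v\in\{\pm1\}^n$ pays $(1+\sigma v_j)/2$, so there are at most $m$ state objectives. Mean action $a$ has regret $Y(a)/2$, where

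$$Y(a)=\|g\|_1-\langle a,g\rangle,\qquad g=\frac1n\sum_jv_j\theta_j.$$

**The adversary.** Let $\chi$ clip its argument to $[-\frac14,\frac14]$, and let $\bar\chi(t)=t-\chi(t)$. The adversary maintains distributions $q_j$, initially $q^0$. At the start of a phase it draws $u$ uniformly from $\{\pm1\}^D$. It then draws the $v_j$ independently with means $f_j(u,\theta_j)$, where

$$f_j(u,\vartheta)=\chi(\kappa\langle u,\vartheta\rangle)-\mathbb E_{\vartheta'\sim q_j}\chi(\kappa\langle u,\vartheta'\rangle)\in[-\tfrac12,\tfrac12].$$

The *label* of row $j$ records whether $\kappa\langle u,\theta_j\rangle$ lies below, in, or above $[-\frac14,\frac14]$. At the end of the phase, the adversary multiplies $q_j(\vartheta)$ by the following factors and normalizes:

- the indicator that $\vartheta$ has the same label as $\theta_j$;
- the factor $1+v_jf_j(u,\vartheta)$;
- a factor $1+\sigma\langle a,\vartheta\rangle$ for each episode of the phase with action $a$ and outcome $(j,\sigma)$.

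For every fixed $\vartheta\in[-\epsilon,\epsilon]^D$, Hoeffding's inequality and (4) give

$$\Pr_u\big(|\kappa\langle u,\vartheta\rangle|>\tfrac14\big)\le2e^{-P/(32c_0D)}\le\zeta:=2m^{-12}.\tag{5}$$

**Lemma 5.** *Assume (4). If $P\ge1000N$ or $P\ge\sqrt m$, this adversary forces expected regret at least $K\Delta/40$.*

*Proof.* Fix a phase. Let $\mathcal G$ consist of the seed and the observations, vectors $u$ and labels of all earlier phases.

**Step 1: The posteriors are strongly log-concave.** The likelihood factors over rows. So, given $\mathcal G$, the rows are independent with laws $q_j$.

Each label defines a convex set, and $f_j(u,\cdot)$ is affine on it. Hence $q_j$ is the $\mathcal N(0,\epsilon^2I)$ density times a log-concave function. By Lemma 10, its covariance satisfies $C_j\preceq\epsilon^2I$. The same bound holds at every stage of the update, performed in the order listed. It also holds if $q_j$ is updated with outcome factors only.

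**Step 2: The posteriors stay wide.** Let $\bar C=\frac1n\sum_jC_j$. We bound $I(\theta;\mathcal G)$ by the chain rule. In each phase we reveal $u$, then the labels, then $v$, then the outcomes.

- The vector $u$ carries no information.
- By (5), a label has entropy at most $\zeta\log(2e/\zeta)\le2\sqrt\zeta$.
- Given the label, $f_j(u,\cdot)$ has gradient $0$ or $\kappa u$. By Step 1 and Lemma 9(a), each $v_j$ contributes at most $\frac43\kappa^2\epsilon^2D$.
- In the same way, each outcome contributes at most $\frac43\epsilon^2D$.

Therefore

$$I(\theta;\mathcal G)\le2Pn\sqrt\zeta+\tfrac43Pn\kappa^2\epsilon^2D+\tfrac43K\epsilon^2D\le3c_0nD.$$

Lemma 9(b) gives $\sum_j\mathbb E\|\mathbb E_{q_j}\vartheta\|^2\le6c_0\epsilon^2nD$. It follows that

$$\mathbb E\operatorname{tr}\bar C\ge(\tfrac14-6c_0)\epsilon^2D\ge\epsilon^2D/5.\tag{6}$$

**Step 3: The task favors the action $u$.** Given $(\mathcal G,u)$, the vectors $v_j\theta_j$ are independent and have squared norm at most $\epsilon^2D$. Their means are

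$$\mathbb E_{q_j}[f_j(u,\vartheta)\vartheta]=\kappa C_ju-\operatorname{Cov}_{q_j}\big(\vartheta,\bar\chi(\kappa\langle u,\vartheta\rangle)\big).$$

By Step 1 and (5), the last term has expected squared norm at most $\epsilon^2(\kappa\epsilon D)^2\zeta\le\epsilon^2D\zeta$. Thus $g=\kappa\bar Cu+\xi$, where $\mathbb E\|\xi\|^2\le\epsilon^2D(1/n+\zeta)$. By (4),

$$\mathbb E\|\xi\|_1^2\le\frac{2\epsilon^2D^2}n=\frac{2P}{c_0n}\Delta^2\le(0.01\Delta)^2.$$

Using (6) and $\|\kappa\bar Cu\|_1\le\Delta$, we obtain

$$\mathbb E\|g\|_1\ge\mathbb E\langle u,g\rangle\ge0.19\Delta,\qquad\mathbb E\|g\|_1^2\le(1.01\Delta)^2.$$

Let $\mathcal H\supseteq\mathcal G$, and let $a\in[-1,1]^D$ be determined by $\mathcal H$. Since $\|\kappa\bar Ca\|\le\Delta/\sqrt D$, Cauchy–Schwarz gives

$$\mathbb EY(a)\ge0.18\Delta-\Delta\sqrt{\mathbb E\|\mathbb E[u|\mathcal H]\|^2/D}.\tag{7}$$

**Step 4: The case $P\ge1000N$.** Each $f_j(u,\cdot)$ is centered under $q_j$. So $v$ is uniform given $(\mathcal G,u)$, and $\mathbb E[u|\mathcal G,v]=0$.

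Let $Y_p$ be the value of $Y$ at the frozen action of phase $p$. By (7), $\mathbb EY_p\ge0.18\Delta$. Also $\mathbb EY_p^2\le4\,\mathbb E\|g\|_1^2\le(2.02\Delta)^2$.

By Cauchy–Schwarz, the phases containing a call contribute at most $2.02\Delta\sqrt{NP}\le0.07P\Delta$ to $\mathbb E\sum_pY_p$. The regret is therefore at least $\frac\tau2\cdot0.11P\Delta\ge K\Delta/40$.

**Step 5: The case $P\ge\sqrt m$.** Let $\mathcal H$ consist of $\mathcal G$, $v$ and all outcomes of the phase. It determines every mean action of the phase. We show that it says little about $u$.

Condition on $\mathcal G$. Let $\mathsf Q_u$ be the law of $v$ and the outcomes given $u$. Let $\mathsf Q_0$ be their law when all $v_j$ are replaced by fair coins independent of $\theta$. Let $q_j'$ be $q_j$ updated with only the outcome factors of this phase. Integrating out the rows gives

$$\frac{d\mathsf Q_u}{d\mathsf Q_0}=\prod_jX_j(u),\qquad X_j(u)=1+v_j\,\mathbb E_{q_j'}f_j(u,\vartheta)\ge\tfrac12.$$

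Let $\mathsf Q_u^j$ be the experiment in which only $v_j$ is replaced by a fair coin. Its density omits the factor $X_j(u)$. In this experiment $q_j'$ is the true posterior of $\theta_j$, and $v_j$ is independent of $\theta_j$. Hence $\mathbb E_{\mathsf Q_u^j}X_j(u')=1$ for every $u'$. The inequality $x\log(x/x')-x+x'\le(x-x')^2/x'$ now yields

$$\mathrm{KL}(\mathsf Q_u\|\mathsf Q_{u'})=\sum_j\mathbb E_{\mathsf Q_u^j}\Big[X_j(u)\log\frac{X_j(u)}{X_j(u')}\Big]\le2\sum_j\mathbb E_{\mathsf Q_u^j}\big(X_j(u)-X_j(u')\big)^2.\tag{8}$$

Let $u^i$ be $u$ with coordinate $i$ flipped, and let $b_j=(\mathbb E_{q_j'}-\mathbb E_{q_j})\vartheta$. Then

$$v_j\big(X_j(u)-X_j(u^i)\big)=2\kappa u_ib_{j,i}-(\mathbb E_{q_j'}-\mathbb E_{q_j})T_i,\qquad T_i=\bar\chi(\kappa\langle u,\vartheta\rangle)-\bar\chi(\kappa\langle u^i,\vartheta\rangle).$$

We have $|T_i|\le2\kappa\epsilon$, and $T_i=0$ unless one of the two arguments is clipped. Under $\mathsf Q_u^j$, the second moment of $(\mathbb E_{q_j'}-\mathbb E_{q_j})T_i$ is at most $\mathbb E_{q_j}T_i^2$. By (5), its average over $u$ is at most $8\kappa^2\epsilon^2\zeta$.

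Under $\mathsf Q_u^j$, the posterior mean $\bar\vartheta$ of $\theta_j$ is a martingale. It moves only at outcomes with index $j$, which have probability $1/n$. Such a move equals $\sigma C'a/(1+\sigma\langle a,\bar\vartheta\rangle)$, where $C'\preceq\epsilon^2I$ is the current covariance. Its second moment is $\|C'a\|^2/(1-\langle a,\bar\vartheta\rangle^2)\le\frac43\epsilon^4D$. Thus

$$\mathbb E_{\mathsf Q_u^j}\|b_j\|^2\le\tfrac43\epsilon^4D\tau/n.$$

By Jensen's inequality, Pinsker's inequality and convexity of the divergence,

$$\mathbb E\|\mathbb E[u|\mathcal H]\|^2\le2\sum_iI(u_i;\mathcal H\mid\mathcal G,u_{-i})\le\sum_i\mathbb E\,\mathrm{KL}(\mathsf Q_u\|\mathsf Q_{u^i}).$$

Substituting the two second-moment bounds into (8) shows that this is at most

$$D\big(\tfrac{64}3\kappa^2\epsilon^4\tau+32n\kappa^2\epsilon^2\zeta\big)\le D/2500,$$

because $\kappa^2\epsilon^4\tau\le c_0^2n/P^2\le c_0^2$. By (7), every episode of the phase has expected regret at least $0.08\Delta$. Summing over $P\tau\ge K/2$ episodes completes the proof. ∎

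### B.3 Proof of Theorem 3(b)

Let $P=\lceil\max\{d\log m,\min\{1000N,\sqrt m\}\}\rceil$, so that $P\le2000\max\{\bar N,d\log m\}$.

If $P\le10^{-7}m$, Lemma 5 gives regret at least $\lfloor H/2\rfloor K\Delta/40\ge cdH\sqrt{mK/P}$.

Otherwise $m\le C\max\{d\log m,\sqrt m\}$, and hence $m=O(d\log m)$. The claimed bound is then $O(dH\sqrt K)$, and it follows from the second statement of Theorem 2. ∎

### B.4 Proof of Lemma 1

The class $\mathcal V$ is bounded by 1 and has entropy $O(d\iota)$. Lemma 7 gives the first claim.

Fix a good episode, $\pi\in\mathcal P$, $\mu'\in\mathcal C$ and $\theta'\in\mathcal B$. For $t\le h$, let $W_t(s)$ be the expectation of $\langle\theta',\phi(s_h,a_h)\rangle$ given $s_t=s$, under $\pi$ and $\mu'$.

Clearly $W_h\in\mathcal V$. For $t<h$, we have $W_t(s)=\langle\mu_t'W_{t+1},\phi(s,\pi_t(s))\rangle$ with $\mu_t'W_{t+1}\in\mathcal B$, so $W_t\in\mathcal V$ too. Telescoping and (1) give

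$$\langle\theta',\phi_h^{\pi,\mu'}-\phi_h^\pi\rangle=\sum_{t<h}\langle\phi_t^\pi,(\mu_t'-\mu_t)W_{t+1}\rangle\le2\beta\sum_{t<h}\|\phi_t^\pi\|_{\Lambda_t^{-1}}.$$

Hence $\omega_h(\pi)^2\le16\beta^2H\sum_{t<h}\|\phi_t^\pi\|^2_{\Lambda_t^{-1}}$. Sum over $k$ and apply Lemma 8. ∎

### B.5 Proof of Lemma 2

We have $Q_h^*(s,a,w)=r_h(s,w)+\langle\theta_h^*,\phi(s,a)\rangle$ for some $\theta_h^*\in H\mathcal B$. Acting greedily for the nearest point of $\Theta$ loses at most $2/K$ per step. So some $\pi^\circ\in\mathcal P$ is $2H/K$-optimal.

Drop $k$ from the notation. At the maximizer $p$, the partial derivative of (2) with respect to $p(\pi)$ is

$$U(\pi)=\sum_{h<H}\Big(\rho_h^\top\hat M_hx_h(\pi)+\omega_h(\pi)+\gamma\|x_h(\pi)\|^2_{\Gamma_h^{-1}}\Big).$$

First-order optimality gives $U(\pi^\circ)\le\mathbb E_pU(\pi)$.

In a good episode, $\|\phi_h^\pi-x_h(\pi)\|_*\le\omega_h(\pi)$. Since $M_h^\top\rho_h\in\mathcal B$,

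$$|\rho_h^\top M_h\phi_h^\pi-\rho_h^\top\hat M_hx_h(\pi)|\le\omega_h(\pi)+|\langle e_h,x_h(\pi)\rangle|\le\omega_h(\pi)+\gamma\|x_h(\pi)\|^2_{\Gamma_h^{-1}}+\frac{\ell_h}{4\gamma}.$$

Applying this to $\pi^\circ$ and to $\pi\sim p$ gives

$$J(\pi^\circ)-\mathbb E_pJ(\pi)\le\sum_{h<H}\Big(2\,\mathbb E_p\omega_h(\pi)+2\gamma\,\mathbb E_p\|x_h(\pi)\|^2_{\Gamma_h^{-1}}+\frac{\ell_h}{2\gamma}\Big).$$

Finally, $\mathbb E_p\|x_h(\pi)\|^2_{\Sigma_h^{-1}}\le d$. Also $\|x_h(\pi)\|_{\Lambda_h^{-1}}\le\|\phi_h^\pi\|_{\Lambda_h^{-1}}$, by the choice of $x_h(\pi)$. ∎

### B.6 Proof of Lemma 3

Fix $h$ and drop it. Let $\mathbb E_k$ denote expectation given everything up to the announcement of $(s_1^k,w^k)$. Since $M,\hat M\in\mathcal M$, we have $e_k\in\mathcal B$ and $|\delta_k|\le1$. Define

$$\varepsilon_k=d/K+\mathbb E_{p^k}\|\phi^\pi-x(\pi)\|_*^2.$$

The norm here is always at most 2, and is at most $\omega(\pi)$ in good episodes. So Lemma 1 gives $\mathbb E\sum_k\varepsilon_k=\tilde O(d^2H^2)$.

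**One episode.** Given $\pi^k=\pi$, the residual $\delta_k$ has mean $\langle e_k,\phi^\pi\rangle$. Therefore

$$\bar z_k:=\mathbb E_k[\delta_kz_k]=\Gamma_k(e_k+\Sigma_k^{-1}b_k),\qquad b_k=\mathbb E_{p^k}\big[x(\pi)\langle e_k,\phi^\pi-x(\pi)\rangle\big]-e_k/K.$$

Cauchy–Schwarz and $\|e_k\|^2\le d$ give $\langle v,b_k\rangle\le\|v\|_{\Sigma_k}\sqrt{\varepsilon_k}$ for every $v$. Since $\Gamma_k\preceq\Sigma_k$, it follows that $\|\Sigma_k^{-1}b_k\|^2_{\Gamma_k}\le\|b_k\|_{\Sigma_k^{-1}}^2\le\varepsilon_k$. Using also $\Lambda^{-1}\preceq\Gamma_k^{-1}/K$, we get

$$\langle e_k,\bar z_k\rangle\ge\ell_k-\sqrt{\ell_k\varepsilon_k}\ge\tfrac12(\ell_k-\varepsilon_k),\tag{9}$$

$$\|\bar z_k\|^2_{\Lambda^{-1}}\le\tfrac1K\|e_k+\Sigma_k^{-1}b_k\|^2_{\Gamma_k}\le\tfrac2K(\ell_k+\varepsilon_k),\tag{10}$$

$$\mathbb E_k\|\delta_kz_k\|^2_{\Lambda^{-1}}\le\tfrac1K\,\mathbb E_{p^k}\|x(\pi)\|^2_{\Sigma_k^{-1}}\le d/K.\tag{11}$$

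**One batch.** Let $E=M-\hat M$ and $\Phi=\|E\|_\Lambda^2$. Initially $\Phi\le dm$. With sums over the batch, put

$$S=\sum_k(y_k-M\phi_k)\phi_k^\top,\qquad G=\sum_k\delta_k\rho_kz_k^\top,\qquad\bar G=\sum_k\rho_k\bar z_k^\top.$$

By (3), $(M-\tilde M)\Lambda_+=E\Lambda-S-\eta G$. Projection does not increase the distance to $M$, and $\Lambda_+^{-1}\preceq\Lambda^{-1}$. So the next value $\Phi_+$ of the potential satisfies

$$\Phi_+\le\Phi-2\operatorname{tr}(ES^\top)-2\eta\operatorname{tr}(EG^\top)+3\|S\|^2_{\Lambda^{-1}}+3\eta^2\|G-\bar G\|^2_{\Lambda^{-1}}+3\eta^2\|\bar G\|^2_{\Lambda^{-1}}.$$

**All batches.** The batch of an episode is determined before the episode starts. Hence $S$ and $G-\bar G$ are sums of martingale differences. We sum the last inequality over batches and take expectations, term by term.

- The terms $\operatorname{tr}(ES^\top)$ have mean zero.
- By (9), the terms $-2\eta\operatorname{tr}(EG^\top)$ contribute at most $-\eta\,\mathbb E\sum_k(\ell_k-\varepsilon_k)$.
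- By $\|y_k\|^2\le m$ and Lemma 8, the terms $3\|S\|_{\Lambda^{-1}}^2$ contribute at most $12md\log(1+K)$.
- By (11) and $\|\rho_k\|\le1$, the terms with $G-\bar G$ contribute at most $3\eta^2d$.
- A batch has at most $\tau$ episodes, and $6\eta^2\tau/K=\eta/2$. So by (10), the terms with $\bar G$ contribute at most $\frac\eta2\,\mathbb E\sum_k(\ell_k+\varepsilon_k)$.

The final potential is nonnegative. Rearranging gives

$$\mathbb E\sum_k\ell_k\le\frac{2dm\,(1+12\log(1+K))}\eta+6\eta d+3\,\mathbb E\sum_k\varepsilon_k.$$

The lemma follows from $N_0/24\le\eta\le N_0/12$ and $N_0\le m/N_0$. ∎

### B.7 Proof of Theorem 4

At most $K/\tau\le N/2$ batches reach length $\tau$, and at most $N_{\det}\le N/2$ end by doubling. This bounds the number of calls.

Episodes that are not good contribute at most $H$ to the expected regret. Summing Lemma 2 over the others, and using Lemmas 1, 3 and 8 with Cauchy–Schwarz, gives

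$$\mathbb ER_K\le3H+H\cdot\tilde O\Big(dH\sqrt K+\gamma dK+\frac{d\,(m/N_0+dH^2)}\gamma\Big)=\tilde O\Big(dH\sqrt{K(m/N_0+dH^2)}\Big).$$

If $K\ge\sqrt m$, then $N_0\ge\bar N/2$, and this is the claimed bound. If $K<\sqrt m$, the claimed bound exceeds $HK$ and holds trivially. ∎

## C Auxiliary Lemmas

**Lemma 6 (Kiefer and Wolfowitz, 1960).** *If a finite set $X$ spans $\mathbb R^n$, there is a distribution on $X$ whose second-moment matrix $\Sigma$ is invertible and satisfies $\|x\|_{\Sigma^{-1}}^2\le n$ for all $x\in X$.*

**Lemma 7.** *Fix $h$ and a class of functions on $\mathcal S$ that is bounded by $B\ge1$ and has entropy at most $L$. With probability at least $1-\delta$, for all $k\le K$ and all $V$ in the class,*

$$\|\hat\theta_h^k(V)-\mu_hV\|_{\Lambda_h^k}\le CB\sqrt{d\log(2K)+L+\log(1/\delta)}.$$

*Proof.* The left side is at most

$$\|\mu_hV\|+\Big\|\sum_{t<k}\phi_h^t\big(V(s_{h+1}^t)-\langle\phi_h^t,\mu_hV\rangle\big)\Big\|_{(\Lambda_h^k)^{-1}}.$$

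The first term is at most $B\sqrt d$. By Lemma D.4 of Jin et al. (2020), with probability at least $1-\delta$ the square of the second is at most $4B^2[\frac d2\log(1+K)+L+\log(1/\delta)]+8$, for all $k\le K$ and all $V$. ∎

**Lemma 8.** *If a batch ends whenever the doubling rule fires, then for each $h$,*

$$\mathbb E\sum_k\|\phi_h^{\pi^k}\|^2_{(\Lambda_h^{\tilde k})^{-1}}\le\mathbb E\sum_k\|\phi_h^k\|^2_{(\Lambda_h^{\tilde k})^{-1}}\le4d\log(1+K).$$

*Proof.* The first inequality is Jensen's. Within a batch, $\Lambda_h^k\succeq\Lambda_h^{\tilde k}$ and the ratio of their determinants is at most 2, so $\Lambda_h^k\preceq2\Lambda_h^{\tilde k}$. Finally, $\sum_k\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le2\log\det\Lambda_h^{K+1}$ by Lemma 11 of Abbasi-Yadkori et al. (2011). ∎

**Lemma 9.** *(a) Two random signs with means $z,z'\in[-\frac12,\frac12]$ have divergence at most $\frac43(z-z')^2$. Hence, if a sign $\sigma$ has conditional mean $Z\in[-\frac12,\frac12]$ given $\theta$, then $I(\theta;\sigma)\le\frac43\operatorname{Var}Z$.*

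*(b) If $q^0$ has independent, mean-zero coordinates in $[-\epsilon,\epsilon]$, then $\|\mathbb E_q\vartheta\|^2\le2\epsilon^2\,\mathrm{KL}(q\|q^0)$ for every $q$.*

*Proof.* For (a), the divergence is at most the $\chi^2$ divergence, which equals $(z-z')^2/(1-z'^2)$. For (b), the Donsker–Varadhan inequality and Hoeffding's lemma give $\langle\lambda,\mathbb E_q\vartheta\rangle\le\mathrm{KL}(q\|q^0)+\epsilon^2\|\lambda\|^2/2$. Take $\lambda=\mathbb E_q\vartheta/\epsilon^2$. ∎

**Lemma 10 (Brascamp and Lieb, 1976).** *A probability density proportional to $e^{-\|\vartheta\|^2/(2\epsilon^2)}$ times a log-concave function has covariance at most $\epsilon^2I$.*
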